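\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{square}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{\mathrm{He}}

\title{Adjustment for repeated exposure measures in randomized dose trials: an unknown dose-exposure model costs at most three degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drug exposure reveals subject characteristics that predict the response, but it is measured after randomization. Wang, Zhang and Tiwari use it for covariate adjustment through the residuals of a correctly specified, separable dose-exposure model. We ask how much can be gained without such a model when exposure is measured at several visits. We allow each dose to act on the exposure at each visit through an arbitrary unknown increasing function. An ANCOVA adjustment for exposure ranks within blocks of subjects gives exactly unbiased estimators of the mean responses. Suppose that the visits are conditionally independent draws from an unknown analytic family indexed by unobserved subject factors. As the number of visits grows, at any rate, the estimator is efficient. It does as well as if the factors had been recorded at baseline, except along a space of prognostic scores that we determine exactly. This space has dimension at most three, whatever the number of factors, and the bound is sharp. It is trivial unless the family has a continuous symmetry, which on a suitable scale is of location, location-scale or projective type. The separable model is one of these exceptional cases. A closed formula gives the gain from any finite number of visits in a normal model.
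\end{abstract}

\section{Introduction}
Dose selection rests on the mean responses at a few randomized dose levels. Their precision can be improved by analysis of covariance (ANCOVA) with baseline covariates \citep{zhang2008,lin2013}. Factors such as drug clearance may predict the response well, yet they are seldom known at baseline. They show up later in the exposure data. Since exposure is affected by the dose, a direct adjustment for it is biased \citep{rosenbaum1984}.

\cite{wang2025} avoid this bias by fitting a separable dose-exposure (DE) model and using its residual, a control variable (CV), as the covariate. Their exposure-response (ER) model may be wrong, but their DE model must be right. They leave open whether a suitable CV is available beyond separable models. An obvious candidate is the rank of the exposure within the dose group \citep{imbens2009}. With one exposure measure and no baseline covariates it is useless: groups of the same size have the same set of ranks, so there is no imbalance to correct.

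Their setting, however, starts from steady-state exposures measured at repeated visits, a feature that their method does not use. The ranks at two visits can be paired in different ways in different groups, and this reveals chance imbalance. We therefore ask the following question. \emph{With repeated exposure measures and no DE model, how much of the benefit of observing the subject factors at baseline can be recovered?}

An unknown increasing function for each dose and visit is an infinite-dimensional nuisance. We show that with many visits it costs at most three degrees of freedom. The loss comes only from changes of the exposure scale that turn each subject's exposure distribution into that of another possible subject. Such a change cannot be told apart from an imbalance between dose groups. The generators of these changes form a Lie algebra of vector fields on the line, whose dimension is at most three. In the separable model the shift is such a change, and a loss remains. If the family has no symmetry, nothing is lost. A single estimator, which needs no knowledge of the case at hand, attains the bound in every case and is exactly unbiased. To our knowledge, neither this bound nor its classification has been given before.

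Section 2 sets out the models and related work. Section 3 gives the estimator and Section 4 the main results. Section 5 contains explicit calculations, and Section 6 discusses limitations. All proofs are in the Appendix.

\section{Models for repeated exposure and relevant work}
\subsection{Triangular models with several visits}
Subject $i$ has baseline covariates $X_i\in[0,1]^\ell$, possibly with $\ell=0$, and potential responses $Y_i(d_1),\dots,Y_i(d_K)$. The subject receives dose $D_i$, and we observe $X_i$, $Y_i=Y_i(D_i)$ and the exposures
\begin{equation}
C_{ij}=h_j(D_i,\eta_{ij}),\qquad j=1,\dots,p. \label{de}
\end{equation}
These are the first $p$ terms of a sequence of potential visits. The targets are $\mu_k=E\,Y(d_k)$. No ER model is specified, and a direct effect of dose is allowed.

{\bf Assumption 1:} The vectors $(X_i,(\eta_{ij})_j,(Y_i(d_k))_k)$, $i=1,\dots,n$, are independent and identically distributed (iid), and $\sigma_k^2=\mathrm{var}\,Y(d_k)<\infty$. Subjects are completely randomized into groups $S_k$ of fixed sizes $n_k$, with $n_k/n\to\pi_k>0$.

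{\bf Assumption 2:} Each $\eta_{ij}$ has a continuous distribution function $F_j$, and each $h_j(d_k,\cdot)$ is strictly increasing.

Assumption 2 is the monotonicity condition of \cite{imbens2009}, imposed at each visit. The functions $h_j$ are otherwise arbitrary. We write $V_{ij}=F_j(\eta_{ij})$ and $Z_i=(X_i,V_{i1},V_{i2},\dots)$, and drop the index $i$ for a generic subject. The norm and inner product of $L^2$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\subsection{Unobserved subject factors}
The next two assumptions are needed to evaluate the gain and to prove optimality. They are not needed for unbiasedness or asymptotic normality.

{\bf Assumption 3:} There is an unobserved vector $W$ such that, given $X$, $W$ and the potential responses, $\eta_1,\eta_2,\dots$ are iid with distribution $Q_W$.

Thus the response may depend in any way on the subject's long-run exposure distribution, but not on the fluctuation at a particular visit. Write $Q(x|w)$ for the distribution function of $Q_w$.

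{\bf Assumption 4:} $W$ takes values in an open set $\cW\subset\R^a$ and gives positive probability to every nonempty open subset. The function $Q(x|w)$ is real analytic on $\R\times\cW$, with $q=\partial Q/\partial x>0$. We have $Q_{w_n}\to Q_w$ weakly if and only if $w_n\to w$. For each $w$, the $a$ components of $\nabla_wQ(\cdot|w)$ are linearly independent functions.

The scale of $\eta$ can be absorbed into $h_j$, so families on $(0,\infty)$ are covered by taking logarithms. The analyst knows neither $Q$ nor $a$.

\subsection{Covariate adjustment, ranks and group families}
For mean-zero variables $u_1,\dots,u_K$, define the matrix
\begin{equation}
\Sigma[u]_{kl}=1\{k=l\}\frac{\sigma_k^2-\|u_k\|^2}{\pi_k}+\langle u_k,u_l\rangle. \label{sig}
\end{equation}
The group means $\bar y_k$ have asymptotic covariance $\Sigma[0]$. Let
\[
m_k(X,W)=E\{Y(d_k)|X,W\}-\mu_k .
\]
If $W$ were a baseline covariate, the efficiency bound would be $\Sigma[m]$ \citep{zhang2008}. We call this the oracle covariance.

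Rank preservation has long been used to compare subjects across groups on a post-treatment variable \citep{efron1991,jin2008}, and has recently been applied to exposure strata in dose finding \citep{psobd}. There it serves to define and estimate effects within strata. Here it serves to estimate marginal means more precisely. The efficiency of rank methods with unknown margins has been studied in transformation models \citep{bickel1997} and Gaussian copula models \citep{hoff2014,segers2014}. Those papers concern regression or dependence parameters with a fixed number of measurements. We borrow the linearization of rank statistics from \cite{ruymgaart1972}, and the use of sample splitting for exact unbiasedness from \cite{aronow2013} and \cite{wager2016}.

The differential equation that defines our exceptional families is also classical. It appears in the characterization by \cite{lindley1958} of families that can be transformed to a location model, and in the work of \cite{brillinger1963} on invariance under Lie groups. The local classification of Lie algebras of vector fields on the line is due to \cite{lie1880}. Our contribution is to show that these symmetries account for the whole efficiency loss in a dose trial.

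\section{A robust adjustment for ranks within blocks}
Take $r$ subjects from one dose group and rank their exposures at each visit. By Assumption 2, the array of ranks would have been the same under any other dose. If blocks of subjects are treated as the units, this array is therefore a baseline covariate, and it can be used without a first-stage fit.

Let $\cF_L$ be the set of polynomials in $(x,v_1,\dots,v_{\min(p,L)})$ of degree at most $L$ whose absolute coefficients sum to at most $L$. Let $N_k=\lfloor n_k/(2r)\rfloor$, and suppose that $N_k\ge1$. The estimator is computed as follows.
\begin{enumerate}
\item From each group $S_k$, draw at random $2N_k$ disjoint blocks of $r$ subjects. Put $N_k$ of them in each of two halves, $\nu=1,2$.
\item For subject $i$ in block $I$, let $\hat V_{ij}=r^{-1}\#\{l\in I:C_{lj}\le C_{ij}\}$. For a polynomial $\phi$, let
\[
\bar\phi_I=r^{-1}\sum_{i\in I}\phi(X_i,\hat V_i),\qquad \bar Y_I=r^{-1}\sum_{i\in I}Y_i .
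\]
\item For each $k$ and $\nu$, minimize $\sum_I(\bar Y_I-\bar\phi_I)^2$ over $\phi\in\cF_L$, using the blocks of dose $d_k$ outside half $\nu$. Call the minimizer $\hat\phi_{k\nu}$, with ties broken by a fixed rule.
\item Average $\bar\phi_I$, at $\phi=\hat\phi_{k\nu}$, over all blocks in half $\nu$ to get $U^{\rm all}_{k\nu}$, and over its blocks of dose $d_k$ to get $U_{k\nu}$. Set
\begin{equation}
\hat\mu_k=\bar y_k+\frac12\sum_{\nu=1}^2\left(U^{\rm all}_{k\nu}-U_{k\nu}\right). \label{est}
\end{equation}
\end{enumerate}
This has the form of an ANCOVA II estimator, with one working model for each dose. For the asymptotic results we let
\begin{equation}
L\to\infty,\qquad L^6=o(r),\qquad r^4=O(n). \label{tune}
\end{equation}
These conditions are sufficient, and we have not tried to optimize them.

\section{Asymptotic properties}\label{asymp}
Replacing $V_{ij}$ by a rank changes the covariate that is in effect adjusted for. For a polynomial $\phi$, this effective covariate is
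\begin{equation}
A\phi(z)=\phi(z)-E\phi(Z)+\sum_jE\left[\partial_j\phi(Z)\left(1\{v_j\le V_j\}-V_j\right)\right], \label{A}
\end{equation}
where $\partial_j=\partial/\partial v_j$. Let $\cH_p$ be the closure in $L^2$ of the $A\phi(Z)$ with $\phi$ depending on $x$ and the first $p$ visits. Let $\cH_\infty$ be the closure of their union. For $p\le\infty$, let $m_k^{(p)}$ be the projection of $Y(d_k)-\mu_k$ on $\cH_p$, and put $\Sigma_p=\Sigma[m^{(p)}]$.

{\bf Proposition 1:} Under Assumptions 1 and 2, the following hold.
\begin{enumerate}
\item For all $r$, $L$ and $p$, $\hat\mu_k$ is exactly unbiased for $\mu_k$. Conditionally on the $n$ subjects, it is exactly unbiased for $n^{-1}\sum_iY_i(d_k)$.
\item Under \eqref{tune}, $\sqrt n(\hat\mu-\mu)\to N(0,\Sigma_p)$ in distribution if $p$ is fixed. If $p\to\infty$ at any rate, the limit is $N(0,\Sigma_\infty)$.
\item $\Sigma[0]-\Sigma_p$ is positive semidefinite, and $\Sigma_p\to\Sigma_\infty$ as $p\to\infty$.
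\end{enumerate}

The main task is to find $\Sigma_\infty$. Let $\g$ be the space of functions $b:\R\to\R$ for which, at every $w\in\cW$, there is a vector $\beta(w)$ with
\begin{equation}
b(x)\,q(x|w)+\beta(w)^\top\nabla_wQ(x|w)=0\qquad\text{for all }x. \label{sym}
\end{equation}
We show below that the equation $\dot x=b(x)$ then generates a group of increasing maps $T_t$ of $\R$. For small $t$, $T_t$ carries $Q_w$ to another member of the family. We call $\g$ the symmetries of the family.

Let $P_t$ be the law of $(X,Q_W\circ T_t^{-1})$. We say that $b$ has score $s=s(X,W)$ if $P_t$ is differentiable in quadratic mean at zero, that is, if
\[
\int\left(\sqrt{dP_t}-\sqrt{dP_0}-\tfrac12ts\sqrt{dP_0}\right)^2=o(t^2).
\]
Let $\cM$ be the set of scores of elements of $\g$.

{\bf Proposition 2:} Under Assumptions 1--4, the following hold.
\begin{enumerate}
\item $\cM$ is a linear space with $\dim\cM\le\dim\g$. If $s_k$ is the projection of $m_k$ on $\cM$, then $m_k^{(\infty)}=m_k-s_k$. Hence
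\begin{equation}
(\Sigma_\infty)_{kl}=\Sigma[m]_{kl}+1\{k=l\}\frac{\|s_k\|^2}{\pi_k}-\langle s_k,s_l\rangle. \label{loss}
\end{equation}
\item Whatever the number of visits, $\Sigma_\infty$ is a lower bound for the asymptotic covariance of regular estimators of $\mu$. For every vector $c$, $c^\top\Sigma_\infty c$ is a local asymptotic minimax lower bound for $n$ times the mean squared error in estimating $c^\top\mu$. Both bounds remain valid if $Q$ is known and each $h_j(d_k,\cdot)$ is known up to composition with the maps $T_t$.
\end{enumerate}

So $\hat\mu$ is efficient when $p\to\infty$, and it falls short of the oracle only by the components of the $m_k$ in $\cM$. The next result says how large $\cM$ can be.

{\bf Proposition 3:} Under Assumptions 1--4, the following hold.
\begin{enumerate}
\item $\dim\cM\le\dim\g\le\min(a,3)$, and each of the values $0,1,2,3$ of $\dim\cM$ occurs.
\item If $\g\ne\{0\}$, the common zeros of its elements are isolated. Each component of their complement has an analytic increasing map $y=\Lambda(x)$ onto $\R$, under which $\g$ becomes one of
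\[
\mathrm{span}\{1\},\qquad \mathrm{span}\{1,y\},\qquad \mathrm{span}\{1,\cos y,\sin y\}.
\]
\item Symmetry is destroyed by almost any contamination, in the following sense. Fix $w_0\ne w_1$ and let $q_i=q(\cdot|w_i)$. Let $g_0$ be a positive analytic density, with distribution function $G_0$. Suppose that $g_0$ is not proportional to any of the functions
\begin{equation}
\frac{A_1q_0-A_0q_1}{A_0-A_1},\qquad A_i=\gamma_i^\top\nabla_wQ(\cdot|w_i),\quad\gamma_0,\gamma_1\in\R^a. \label{exc}
\end{equation}
Then, for every $0<\varepsilon<1$, the family $(1-\varepsilon)Q+\varepsilon G_0$ has $\g=\{0\}$, and so $\Sigma_\infty=\Sigma[m]$.
\end{enumerate}

The three algebras generate the shifts, the location-scale group, and the projective group of the circle lifted to the line.

Consider the separable model $C_j=h(D)+W+e_j$, with iid errors and no covariates. Here $\g$ consists of the constants. If $W$ has a density $f_W$ with finite Fisher information for location, $\cM$ is spanned by $f_W'(W)/f_W(W)$. Otherwise $\cM=\{0\}$. By part 2 of Proposition 2, the bound is the same if the model is known to be separable with unknown $h(d_1),\dots,h(d_K)$. Thus, with many visits, knowledge of separability alone brings no gain over \eqref{est}. Further restrictions on $h$, such as dose proportionality, can still help.

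The proofs proceed in four steps.
\begin{enumerate}
\item A uniform linearization of block rank statistics gives Proposition 1.
\item The part of $m_k$ missed by $\cH_\infty$ is a function of $(X,W)$ alone. Its orthogonality to products over visits forces equation \eqref{sym}.
\item The resulting flow has this missed part as its score. It provides the least favorable submodels for Proposition 2.
\item The space $\g$ is closed under Lie brackets, which leads to Proposition 3.
\end{enumerate}

\section{A numerical example}\label{num}
First let $Q_w=N\{w,\sigma^2(w)\}$, with $\cW$ an interval and $\sigma$ positive and analytic. Equation \eqref{sym} reads
\[
b(x)=\beta(w)\{1+(x-w)\sigma'(w)/\sigma(w)\}.
\]
So $b$ is affine, $\beta=b$ and $b\sigma'=b'\sigma$. Consequently $\g\ne\{0\}$ if and only if $\sigma$ is affine. The additive and proportional error models are thus exceptional. The combined model $\sigma^2(w)=\sigma_0^2+\sigma_1^2w^2$, with $\sigma_0,\sigma_1>0$, has no symmetry, and the oracle covariance is attained.

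In the additive normal case the gain can be computed for every $p$. Let there be no covariates, and let $\eta_j=\sqrt\rho\,W+\sqrt{1-\rho}\,e_j$, with $W$ and the $e_j$ independent standard normal and $0<\rho<1$. Expand $m_k=\sum_{l\ge1}\theta_{kl}\He_l(W)/\sqrt{l!}$ in Hermite polynomials. Put $\lambda=1+(p-1)\rho$. The Appendix shows that
\begin{equation}
\|m_k^{(p)}\|^2=\sum_{l\ge1}\theta_{kl}^2\Big(\frac{p\rho}{\lambda}\Big)^l(1-\delta_l),\qquad
\delta_l=\frac{l\,(\lambda/p)^{l-2}}{p\,(\kappa_l+l-1)}, \label{gauss}
\end{equation}
where
\[
\kappa_l=\frac{\lambda-\rho-(p-1)\rho^l}{(1-\rho)\lambda}.
\]
The factor $(p\rho/\lambda)^l$ is the attenuation that would occur even with known $h_j$. The fraction $\delta_l$ is the cost of not knowing them. We have $\delta_1=1$ and $\delta_2=1/p$. Since $\kappa_l$ is nondecreasing in $l$ and $\kappa_2=1$, also $\delta_l\le1/p$ for all $l\ge2$. The linear term is always lost, but two visits already recover at least half of each attenuated nonlinear term.

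Table \ref{tab} evaluates \eqref{gauss} for the first outcome scenario of \cite{wang2025}, with their subject effect playing the role of $W$:
\[
Y(d)=d+1.5W+0.3\exp(d+1.2W)+\epsilon,\qquad\epsilon\sim N(0,1).
\]
Allocation to $d=1,2,3$ is equal. With $c_k=0.3e^{d_k+0.72}$, we have $\theta_{k1}=1.5+1.2c_k$ and $\theta_{kl}=1.2^lc_k/\sqrt{l!}$ for $l\ge2$. The entries are asymptotic values computed from the formula, not simulation results.

\begin{table}[ht]
\centering
\caption{Asymptotic variance of $\hat\mu_k$ relative to that of $\bar y_k$. The last row equals the oracle ratio.\label{tab}}
\begin{tabular}{lrrrr}
\hline
Distribution of the visits & $p$ & $\mu_1$ & $\mu_2$ & $\mu_3$\\
\hline
Additive normal, $\rho=0.8$ & 1 & 1.00 & 1.00 & 1.00\\
 & 2 & 0.93 & 0.89 & 0.86\\
 & 4 & 0.88 & 0.81 & 0.77\\
 & 8 & 0.85 & 0.76 & 0.72\\
 & $\infty$ & 0.82 & 0.72 & 0.66\\
\hline
Any family with $\g=\{0\}$ & $\infty$ & 0.37 & 0.34 & 0.33\\
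\hline
\end{tabular}
\end{table}

\section{Discussion}
Repeated exposure measures can take the place of a DE model in covariate adjustment. The variation within subjects provides a ruler against which the dose groups can be compared. This comparison fails only along symmetries of the exposure distributions, and there are at most three independent ones.

The approach still has a substantive assumption. With several visits, Assumption 2 implies that the copula of the exposures is the same at all doses. This can be checked against the data. It excludes a placebo group, and it can fail if assay error is added after the dose has acted. Such a failure can bias the estimator.

The efficiency statements are limits at a fixed distribution. We prove optimality only for $p\to\infty$, and we obtain a rate in $p$ only in the normal model. The limit is discontinuous at symmetric families, so one should expect a nearly separable family to need many visits before the oracle covariance is approached. Unbiasedness holds at every sample size, but the variance in trials with a few dozen subjects has not been examined. Serially dependent visits and infinite-dimensional subject factors are not covered by Propositions 2 and 3.

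\section{Appendix}
\subsection{Supplementary to Section \ref{asymp}: proof of Proposition 1}
\emph{Part 1.} Condition on the subjects, on the blocks and halves, and on all doses except those of the blocks in half $\nu$. This fixes $\hat\phi_{k\nu}$. It also fixes the ranks in each block, which by Assumption 2 are the ranks of the $\eta_{ij}$. The blocks of dose $d_k$ are a simple random sample of the blocks in half $\nu$. Hence $U^{\rm all}_{k\nu}-U_{k\nu}$ has conditional mean zero. Since $\bar y_k$ is unbiased in both senses, so is $\hat\mu_k$.

\emph{Part 2.} Below, $c$ denotes constants that do not depend on $n,r,L,p$.

{\bf Lemma 1:} For $\phi\in\cF_L$ and a block $I$,
\[
\Big\|\bar\phi_I-E\phi(Z)-r^{-1}\sum_{i\in I}A\phi(Z_i)\Big\|\le cL^3/r .
\]

\emph{Proof.} It suffices to prove the bound $cL^2/r$ for a monomial of degree at most $L$. On the unit cube, such a monomial has $\sum_j\sup|\partial_j\phi|\le L$ and $\sum_{j,l}\sup|\partial_j\partial_l\phi|\le L^2$. Also $E(\hat V_{ij}-V_{ij})^4\le c/r^2$. Taylor's formula therefore gives, up to a remainder of norm at most $cL^2/r$,
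\[
\bar\phi_I=r^{-1}\sum_{i\in I}\phi(Z_i)+r^{-2}\sum_{i,l\in I}\omega(Z_i,Z_l),
\]
where $\omega(z,z')=\sum_j\partial_j\phi(z)(1\{v'_j\le v_j\}-v_j)$. We have $|\omega|\le L$ and $E\omega(z,Z)=0$. Let $\omega_1(z')=E\omega(Z,z')$, so that $A\phi=\phi-E\phi+\omega_1$. The kernel $\omega(z,z')-\omega_1(z')$ has mean zero in each argument. Its double sum over $I$, including the diagonal, thus has norm at most $cLr$. \hfill$\square$

Fix $k$ and $\nu$. Write $\hat\phi=\hat\phi_{k\nu}$, and write $u_k$ for $m_k^{(p)}$, or for $m_k^{(\infty)}$ if $p\to\infty$. Let $R(\phi)=E(\bar Y_I-\bar\phi_I)^2$ for a block of dose $d_k$. Let $\Delta$ be the supremum over $\cF_L$ of the absolute difference between $R(\phi)-R(0)$ and its empirical version in step 3.

There are at most $2^{\ell+2L}$ monomials, all bounded by one. Symmetrization and the maximal inequality for Rademacher sums, applied to the empirical first and second moments, give $E\Delta\le cL^2(L/N_k)^{1/2}$. Hence
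\[
rE\Delta\le c(L^5r^3/n)^{1/2}\to0 .
\]

Put $\varepsilon_n=L^3/\sqrt r\to0$. By Lemma 1, uniformly over $\cF_L$,
\[
\{r\,\mathrm{var}(\bar Y_I-\bar\phi_I)\}^{1/2}=\|Y(d_k)-\mu_k-A\phi\|+O(\varepsilon_n).
\]
Fix a polynomial $\phi^*$ in the visits that are eventually available. For large $n$ it lies in $\cF_L$, even after we adjust its intercept so that $E\bar\phi^*_I=\mu_k$. Then $R(\hat\phi)\le R(\phi^*)+2\Delta$ yields
\[
\limsup_nE\|Y(d_k)-\mu_k-A\hat\phi\|^2\le\|Y(d_k)-\mu_k-A\phi^*\|^2,
\]
where the norm on the left is computed with $\hat\phi$ held fixed. For all the polynomials concerned,
\[
\|Y(d_k)-\mu_k-A\phi\|^2=\sigma_k^2-\|u_k\|^2+\|u_k-A\phi\|^2 .
\]
Taking the infimum over $\phi^*$ shows that $E\|u_k-A\hat\phi\|^2\to0$.

Now $U^{\rm all}_{k\nu}-U_{k\nu}$ is a linear combination of the $\bar\phi_I$, $\phi=\hat\phi$, over the blocks in half $\nu$. Its weights sum to zero and their squares sum to at most $1/N_k$. Given the other half, the differences $\bar\phi_I-r^{-1}\sum_{i\in I}u_k(Z_i)$ are iid across all doses. By Lemma 1, their variance is at most $(\|A\hat\phi-u_k\|+c\varepsilon_n)^2/r$. Replacing $\bar\phi_I$ by the block mean of $u_k$ therefore causes a mean squared error of $o\{1/(rN_k)\}=o(1/n)$.

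Including the fewer than $2Kr$ subjects outside the blocks changes the averages of $u_k$ by $O(r/n^2)$ in mean square. Thus
\begin{equation}
\hat\mu_k-\mu_k=\frac1{n_k}\sum_{i\in S_k}\{Y_i-\mu_k-u_k(Z_i)\}+\frac1n\sum_{i=1}^nu_k(Z_i)+o_p(n^{-1/2}). \label{lin}
\end{equation}
The residual $Y(d_k)-\mu_k-u_k$ is orthogonal to every $u_l$. The central limit theorem gives the covariance $\Sigma[u]$.

\emph{Part 3.} For real numbers $t_1,\dots,t_K$, the Cauchy--Schwarz inequality gives $\|\sum_kt_ku_k\|^2\le\sum_kt_k^2\|u_k\|^2/\pi_k$. This is the first claim. The second holds because the spaces $\cH_p$ increase to $\cH_\infty$. \hfill$\square$

\subsection{Supplementary to Section \ref{asymp}: proof of Proposition 2}
{\bf Lemma 2:} $\g$ has dimension at most $a$ and is closed under the bracket $[b,\tilde b]=b\tilde b'-\tilde bb'$. Every $b\in\g$ is analytic and has a flow $T_t$ defined for all real $t$.

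\emph{Proof.} Equation \eqref{sym} at one value of $w$ shows that $b$ is analytic and that $\dim\g\le a$. By linear independence, $\beta(w)$ is unique. Near any $w$ it can be computed from \eqref{sym} at $a$ suitable values of $x$, so it is smooth.

Equation \eqref{sym} says that the operator $b(x)\partial_x+\beta(w)^\top\nabla_w$ annihilates $Q$. The commutator of two such operators has the same form, with $x$-component $[b,\tilde b]$, and it also annihilates $Q$. Hence $[b,\tilde b]\in\g$.

Let $w(t)$ solve $\dot w=\beta(w)$, $w(0)=w_0$, for $|t|\le\varepsilon$. Define $T_t(x)$ by
\[
Q(T_t(x)|w(t))=Q(x|w_0).
\]
Differentiating and using \eqref{sym} gives $\partial_tT_t(x)=b(T_t(x))$. The solution thus exists for $|t|\le\varepsilon$ from every starting point, and therefore for all $t$. The display also shows that $Q_{w_0}\circ T_t^{-1}=Q_{w(t)}$ for $|t|\le\varepsilon$. \hfill$\square$

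Let $\cT$ be the set of $C^1$ functions on $\R$ whose derivative has compact support. For $\psi\in\cT$ and a locally bounded function $b$, put
\[
M_\psi(w)=\int\psi\,dQ_w,\qquad \dot M_\psi(w)=\int b\psi'\,dQ_w .
\]
Both are bounded, $M_\psi$ is smooth, and $\dot M_\psi$ is continuous. Let $\cM^*$ be the space of mean-zero, square-integrable functions $s(X,W)$ that are orthogonal to $\cH_\infty$.

{\bf Lemma 3:} There is an injective linear map $s\mapsto b$ from $\cM^*$ into $\g$ such that, for all polynomials $\chi$ and all $\psi_1,\dots,\psi_l\in\cT$,
\begin{equation}
E\Big[s\,\chi(X)\prod_{j}M_{\psi_j}(W)\Big]=\sum_{j}E\Big[\chi(X)\,\dot M_{\psi_j}(W)\prod_{i\ne j}M_{\psi_i}(W)\Big]. \label{cont}
\end{equation}

\emph{Proof.} Let $B(v)=-E[s\,1\{V_j\le v\}]$. This is bounded and does not depend on $j$. By \eqref{A}, the condition $\langle s,A\phi\rangle=0$ is
\begin{equation}
E[s\,\phi(Z)]=\sum_jE[B(V_j)\,\partial_j\phi(Z)]. \label{ibp}
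\end{equation}
This extends to $\phi=\chi(x)\prod_j\phi_j(v_j)$ with Lipschitz $\phi_j$. Indeed, each $\phi_j'$ is an $L^1$ limit of polynomials, and each $V_j$ is uniform.

The common distribution function $F$ of the $\eta_j$ has density $f(x)=E\,q(x|W)$, which is bounded below on compact sets. So $\phi_j=\psi_j\circ F^{-1}$ is Lipschitz. Substituting it in \eqref{ibp} and conditioning on $(X,W)$ gives \eqref{cont}, with the locally bounded function $b=(B\circ F)/f$.

The functions $\chi\prod_jM_{\psi_j}$ span an algebra of bounded functions that contains the constants and generates $\sigma(X,W)$. This algebra is dense in $L^2(X,W)$. Hence $b=0$ almost everywhere implies $s=0$.

It remains to show that $b\in\g$. Take $\chi=1$. By linearity and polynomial approximation in $C^1$, \eqref{cont} implies
\begin{equation}
E[s\,\Psi(M_{\psi_1},\dots,M_{\psi_l})]=\sum_jE[\partial_j\Psi(M_{\psi_1},\dots,M_{\psi_l})\,\dot M_{\psi_j}] \label{chain}
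\end{equation}
for every $\Psi\in C^1(\R^l)$.

Fix $w_0$. We have $\nabla M_\psi(w)=-\int\psi'(x)\nabla_wQ(x|w)\,dx$. By linear independence, we can choose $\psi_1,\dots,\psi_a$ such that $M=(M_{\psi_1},\dots,M_{\psi_a})$ has an invertible Jacobian at $w_0$. Define $\beta(w_0)$ by
\[
\beta(w_0)^\top\nabla M_{\psi_j}(w_0)=\dot M_{\psi_j}(w_0),\qquad j\le a .
\]
Take any $\psi\in\cT$. By the inverse function theorem, there is $\Gamma\in C^1(\R^a)$ with $M_\psi=\Gamma(M)$ on a neighborhood $O$ of $w_0$.

Let $O'\subset O$ be a smaller neighborhood. Integrals of functions in $\cT$ generate the weak topology. By Assumption 4, there is therefore a finite vector $\tilde M$ of functions $M_{\tilde\psi}$, and an open cube centered at $\tilde M(w_0)$, whose preimage under $\tilde M$ lies in $O'$. Let $\Xi\ge0$ be smooth, supported in this cube and positive at its center. Apply \eqref{chain} to
\[
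\Xi(\tilde M)\{M_\psi-\Gamma(M)\}.
\]
This function vanishes on $\cW$, and so do all the terms in which $\Xi$ is differentiated. What remains is
\[
E\Big[\Xi(\tilde M)\Big\{\dot M_\psi-\sum_{j\le a}\partial_j\Gamma(M)\,\dot M_{\psi_j}\Big\}\Big]=0 .
\]
The weight $\Xi(\tilde M)$ has positive expectation, and the expression in braces is continuous. Shrinking $O'$ shows that this expression vanishes at $w_0$. By the chain rule, $\dot M_\psi(w_0)=\beta(w_0)^\top\nabla M_\psi(w_0)$, that is,
\[
\int\psi'(x)\{b(x)q(x|w_0)+\beta(w_0)^\top\nabla_wQ(x|w_0)\}\,dx=0 .
\]
As $\psi$ is arbitrary, \eqref{sym} holds at $w_0$ for almost every $x$. So $b$ has an analytic version. With this version, \eqref{sym} holds for all $x$ and all $w_0$ by continuity. \hfill$\square$

{\bf Lemma 4:} If $b\in\g$ and $s\in L^2(X,W)$ satisfy \eqref{cont}, then $b$ has score $s$.

\emph{Proof.} Let $\zeta=(X,Q_W)$, and let $\tau_t(x,G)=(x,G\circ T_t^{-1})$ for a probability measure $G$ on $\R$. Then $P_t$ is the law of $\tau_t\zeta$. Consider the test functions $\vartheta(x,G)=\chi(x)\prod_j\int\psi_j\,dG$. Their span is an algebra that generates the Borel sets.

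For $\psi\in\cT$ we have $\psi\circ T_t\in\cT$ and $\partial_t(\psi\circ T_t)=b\,(\psi\circ T_t)'$. Applying \eqref{cont} to the $\psi_j\circ T_t$ gives
\begin{equation}
\frac{d}{dt}E\,\vartheta(\tau_t\zeta)=E[s\,\vartheta(\tau_t\zeta)]. \label{der}
\end{equation}
By the monotone class theorem, for every Borel set $J$,
\[
P_t(J)-P_0(J)=\int_0^tE[s\,1\{\tau_u\zeta\in J\}]\,du .
\]

For a finite partition $(J_i)$, put $p_i(t)=P_t(J_i)$. The Cauchy--Schwarz inequality gives $\dot p_i^2\le p_iE[s^21\{\tau_t\zeta\in J_i\}]$ for almost every $t$. So, for each $\varepsilon>0$, the vector $(\sqrt{p_i(t)+\varepsilon})_i$ moves with Euclidean speed at most $\|s\|/2$. Let $\varepsilon\to0$ and take the supremum over partitions. This gives
\[
\int(\sqrt{dP_t}-\sqrt{dP_0})^2\le t^2\|s\|^2/4 .
\]

Let $\varrho_t$ be the density of the absolutely continuous part of $P_t$ with respect to $P_0$. Let $\varsigma_t$ be the mass of the singular part, and put $\xi_t=(\sqrt{\varrho_t}-1)/t$. The last bound is
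\[
\|\xi_t\|^2+\varsigma_t/t^2\le\|s\|^2/4 .
\]
For a test function $\vartheta$ it implies $t^{-1}\int\vartheta\,d(P_t-P_0)=2\langle\xi_t,\vartheta\rangle+O(t)$. By \eqref{der}, the left side tends to $\langle s,\vartheta\rangle$. The test functions span a dense subspace of $L^2(P_0)$, so $\xi_t\to s/2$ weakly. The norm bound then forces $\xi_t\to s/2$ in $L^2$ and $\varsigma_t=o(t^2)$. This is differentiability in quadratic mean. \hfill$\square$

\emph{Part 1.} Lemmas 3 and 4 give $\cM^*\subset\cM$. Conversely, let $b$ have score $s$. Applying $T_t$ to all the $\eta_{ij}$ of a block leaves the bounded statistic $\bar\phi_I$ unchanged. Differentiating its expectation at $t=0$ gives
\[
E\Big[\bar\phi_I\sum_{i\in I}s(X_i,W_i)\Big]=0 .
\]
For fixed $\phi$, Lemma 1 shows that the left side is $\langle A\phi,s\rangle+O(r^{-1/2})$. Letting $r\to\infty$ yields $s\in\cM^*$. Thus $\cM=\cM^*$, and $\dim\cM\le\dim\g$ by Lemma 3.

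By Assumption 3, $Y(d_k)-\mu_k-m_k$ is orthogonal to $\cH_\infty$. So $m_k^{(\infty)}$ is the projection of $m_k$ on $\cH_\infty$. Finite permutations of the visits are isometries that preserve $\cH_\infty$ and fix $m_k$. They therefore fix $m_k-m_k^{(\infty)}$. Given $(X,W)$, the visits are iid, and the Hewitt--Savage zero-one law shows that $m_k-m_k^{(\infty)}$ is a function of $(X,W)$.

This difference hence belongs to $\cM$, while $m_k^{(\infty)}$ is orthogonal to $\cM$. So the difference equals $s_k$. Substitution in \eqref{sig} gives \eqref{loss}.

\emph{Part 2.} Let $\mathcal K_k(dy|x,G)$ be a version of the law of $Y(d_k)$ given $\zeta=(x,G)$, defined for all $(x,G)$. Choose the following directions:
\begin{itemize}
\item a bounded continuous function $\alpha(x,G)$ with $E\alpha(\zeta)=0$;
\item for each $k$, an element of $\g$ with score $\tilde s_k\in\cM$, whose flow is denoted by $T_{k,t}$;
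\item for each $k$, a bounded function $e_k(y,x,G)$ with mean zero under $\mathcal K_k(\cdot|x,G)$.
\end{itemize}
For small $t$, multiply the law of $(X,W)$ by $1+t\alpha(\zeta)$. Replace $h_j(d_k,\cdot)$ by $h_j(d_k,T_{k,t}(\cdot))$. With $G=Q_W\circ T_{k,t}^{-1}$, draw $Y(d_k)$ from $(1+te_k)\mathcal K_k(\cdot|X,G)$. Assumptions 1--4 continue to hold, with the same $Q$.

Let $P_{k,t}$ denote $P_t$ for the flow $T_{k,t}$. The set on which $P_{k,t}$ is singular or has density above 2 with respect to $P_0$ has $P_{k,t}$-probability $o(t^2)$, by differentiability in quadratic mean. When $(X,G)$ falls in this set, put $Y(d_k)=0$ instead. This keeps $E\,Y(d_k)^2$ bounded along the path and does not affect the scores below.

Give the analyst the variables $(Y,X,G)$ for each subject. The exposures at any number of visits can be generated from these without knowing $t$ or the directions: draw iid values from $G$ and apply the original $h_j(d_k,\cdot)$. Every estimator in the trial is therefore a randomized estimator in this richer experiment.

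In group $k$, the law of $(X,G)$ is $(1+t\,\alpha\circ\tau_{k,-t})P_{k,t}$, and $\alpha\circ\tau_{k,-t}\to\alpha$ boundedly. So the law of $(Y,X,G)$ is differentiable in quadratic mean, with score
\[
\dot l_k=\alpha+\tilde s_k+e_k .
\]
These score vectors form a linear space. With $t=n^{-1/2}$, the experiment is locally asymptotically normal for the inner product $\sum_l\pi_lE_l(\dot l_l\dot l_l')$, where $E_l$ refers to group $l$. Because second moments are bounded along the path, $\mu_k$ has derivative $E_k[(Y-\mu_k)\dot l_k]$.

Put $u_k=m_k-s_k$ and
\[
\varphi_{kl}=u_k+1\{l=k\}(Y-\mu_k-u_k)/\pi_k .
\]
Since $u_k$ is orthogonal to $\cM$ and to each $e_l$,
\[
\sum_l\pi_lE_l(\varphi_{kl}\dot l_l)=\langle u_k,\alpha\rangle+E_k[(Y-\mu_k)\dot l_k]-\langle u_k,\alpha\rangle .
\]
Hence $(\varphi_{kl})_l$ represents the derivative of $\mu_k$. It also lies in the closure of the score space. Indeed, $u_k$ is a limit of functions $\alpha$, and
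\[
Y-\mu_k-u_k=s_k+(Y-\mu_k-m_k),
\]
where $s_k\in\cM$ and the last term is a limit of functions $e_k$.

These vectors are therefore the efficient influence functions, and their Gram matrix is $\Sigma[u]=\Sigma_\infty$. The convolution and local asymptotic minimax theorems \citep[Theorems 3.11.2 and 3.11.5]{vw1996} give the two bounds. By \eqref{lin} and Le Cam's third lemma, $\hat\mu$ is regular along these submodels when $p\to\infty$. \hfill$\square$

\subsection{Supplementary to Section \ref{asymp}: proof of Proposition 3}
We use Lie's theorem in the following form \citep[Chapter 2]{olver1995}. Consider a finite-dimensional Lie algebra of analytic vector fields on an interval, not all of which vanish at $x_0$. In a suitable local coordinate $y$ near $x_0$, it is spanned by the first $N$ of $\partial_y,\ y\partial_y,\ y^2\partial_y$, for some $N\le3$.

\emph{The dimension bound and part 2.} Suppose that $\g\ne\{0\}$. The common zeros are isolated by analyticity. Let $J$ be a component of their complement, and take $x_0\in J$. Lemma 2 allows us to apply Lie's theorem. Restriction to a neighborhood of $x_0$ is injective on $\g$, so $\dim\g=N\le3$. There is a basis $b_0,\dots,b_{N-1}$ with $b_i=y^i/y'$ near $x_0$.

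We next find $e\in\g$ with no zero in $J$.
\begin{itemize}
\item If $N=1$, take $e=b_0$.
\item If $N=2$, the identity $b_0b_1'-b_1b_0'=b_0$ holds near $x_0$, and hence everywhere. At a zero of $b_0$ where $b_1\ne0$, the left side would vanish to a lower order than the right. So every zero of $b_0$ is a common zero, and we take $e=b_0$.
\item If $N=3$, the identity $b_1^2=b_0b_2$ holds everywhere. At a zero of $e=b_0+b_2$ it gives $b_1^2=-b_0^2$, so all three functions vanish there. Thus $e$ has no zero in $J$.
\end{itemize}

Let $\Lambda$ be a primitive of $1/e$ on $J$. The flow of $e$ exists for all times and preserves $J$, so $\Lambda$ maps $J$ onto $\R$. In the coordinate $\Lambda$, a field $b$ becomes $b/e$.

With a suitable constant of integration, near $x_0$ we have $\Lambda=y$ if $N\le2$, and $\Lambda=\arctan y$ if $N=3$. The ratios $b_i/e$ are then $1$ for $N=1$, and $1,\Lambda$ for $N=2$. For $N=3$ they are $\cos^2\Lambda$, $\sin\Lambda\cos\Lambda$ and $\sin^2\Lambda$. These identities extend to $J$ by analyticity. Replacing $\Lambda$ by $\pm\Lambda$, or by $\pm2\Lambda$ if $N=3$, proves part 2.

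\emph{All four dimensions occur.} Take no covariates. Dimension 0 occurs for the combined error model of Section \ref{num}. Dimension 1 occurs for $Q_w=N(w,1)$ with normal $W$. For dimension 2, let $Q_w=N(w_1,e^{2w_2})$ with $W$ standard bivariate normal. The shift and the dilation have scores $W_1$ and $W_1^2-1+W_2$.

For dimension 3, let $Q_w$ be the image of $N(0,1)$ under the time-one flow of $w_1+w_2\cos x+w_3\sin x$. Let $\cW$ be the ball $|w|<\varepsilon$. At $w=0$, the components of $\nabla_wQ$ are $-q$, $-q\cos x$ and $-q\sin x$. So Assumption 4 holds for small $\varepsilon$, provided $W$ has a positive density on $\cW$.

The three fields span a Lie algebra, and $w$ is an exponential coordinate of its local group. Each field therefore belongs to $\g$, with $\beta$ smooth on a neighborhood of the closed ball. Give $W$ the density $f_W\propto(\varepsilon^2-|w|^2)^3$. Then $s=-\mathrm{div}(f_W\beta)/f_W$ is square integrable. Since $\dot M_\psi=\beta^\top\nabla M_\psi$, integration by parts gives \eqref{cont}, and $s\in\cM$ by Lemma 4. If $s=0$, then \eqref{cont} gives $E[b(\eta_1)\psi'(\eta_1)]=0$ for all $\psi$, so $b=0$. The three scores are thus linearly independent.

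\emph{Part 3.} The contaminated family satisfies Assumption 4. Suppose that it has a symmetry $b\ne0$. By \eqref{sym}, the functions $A_i=b\{(1-\varepsilon)q_i+\varepsilon g_0\}$ have the form required in \eqref{exc}. Eliminating $b$ gives
\[
\varepsilon g_0(A_0-A_1)=(1-\varepsilon)(A_1q_0-A_0q_1).
\]
The function $A_0-A_1=(1-\varepsilon)b(q_0-q_1)$ is a product of nonzero analytic functions, so its zeros are isolated. Hence $g_0$ is proportional to a function in \eqref{exc}, contrary to the assumption. \hfill$\square$

\subsection{Supplementary to Section \ref{num}: proof of \eqref{gauss}}
Let $\Omega$ be the correlation matrix of $\eta=(\eta_1,\dots,\eta_p)$. Define
\[
s_{jl}=(\Omega^{-1}\eta)_j\He_{l-1}(\eta_j)-\He_{l-1}'(\eta_j).
\]
Gaussian integration by parts gives $E[s_{jl}\phi(\eta)]=E[\He_{l-1}(\eta_j)\partial_j\phi(\eta)]$. So $s_{jl}$ lies in the $l$th Wiener chaos of $\eta$. It also satisfies \eqref{ibp}, with $B$ now allowed to depend on $j$, and so it is orthogonal to $\cH_p$.

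Conversely, let $s(\eta)$ have mean zero and be orthogonal to $\cH_p$. Write $E(s|\eta_j)=\sum_{l\ge1}c_{jl}\He_l(\eta_j)$. On the normal scale, \eqref{ibp} reads
\[
E[s\phi]=\sum_jE[b_j(\eta_j)\partial_j\phi],\qquad b_j=\sum_lc_{jl}\He_{l-1}\in L^2 .
\]
This holds for smooth compactly supported $\phi$, and by truncation for polynomials in $\eta$. Testing against the $l$th chaos shows that the $l$th component of $s$ is $\sum_jc_{jl}s_{jl}$. Thus the $s_{jl}$ span the orthogonal complement of $\cH_p$ among mean-zero functions of $\eta$.

Let $\bar\eta=\sum_j\eta_j/\sqrt{p\lambda}$. Then $E\{\He_l(W)|\eta\}=(p\rho/\lambda)^{l/2}\He_l(\bar\eta)$. By symmetry, the projection of $\He_l(\bar\eta)$ on the complement of $\cH_p$ is a multiple of $\bar s_l=\sum_js_{jl}$. Since $\mathrm{corr}(\eta_j,\bar\eta)=\sqrt{\lambda/p}$, integration by parts gives
\begin{align*}
\langle\bar s_l,\He_l(\bar\eta)\rangle&=l!\,(\lambda/p)^{(l-2)/2},\\
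\|\bar s_l\|^2&=(l-1)!\Big\{\sum_{i,j}(\Omega^{-1})_{ij}\Omega_{ij}^{\,l-1}+p(l-1)\Big\}=(l-1)!\,p\,(\kappa_l+l-1).
\end{align*}
The fraction of $\|\He_l(\bar\eta)\|^2=l!$ removed by the projection is therefore $\delta_l$. Summing over the mutually orthogonal chaoses gives \eqref{gauss}. \hfill$\square$

\end{document}
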